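# Strategic Classification under Unknown Personalized Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic classification when agents differ both in how far they can move and in how they measure distance. Each agent manipulates within a ball of private radius in one of $k$ known metrics, and her choice of metric is also private. For a class of $n$ hypotheses, Shao, Blum and Montasser showed that $\log n$ mistakes suffice when $k=1$, while arbitrary manipulation sets can force $\tilde\Omega(n)$.

We determine the price of $k$ metrics when the learner sees the original features before deploying a classifier and the manipulated features afterwards. The optimal deterministic mistake bound is given exactly by a recurrence and equals $\Theta(2^k\log(1+n/2^k))$. Randomization postpones this exponential cost but does not remove it. For sufficiently large $n$ and $T$, the optimal expected number of mistakes in $T$ rounds is $\kappa\log n$ up to polylogarithmic factors in $\kappa=\min\{2^k,\,k\log(T/\log n)\}$. The PAC sample complexity is $k\log n/\varepsilon$, up to logarithmic factors in $k$ and $1/\varepsilon$. All lower bounds hold for weighted Euclidean metrics on finite subsets of $\mathbb R^k$.

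## 1 Introduction

In strategic classification, the people being classified alter their features to obtain a favorable decision (Hardt et al., 2016). Their ability to do so varies, and the learner rarely knows it. Shao, Blum and Montasser (2023), henceforth SBM, model this by giving each agent a private radius in a public metric.

A radius describes only one kind of variation. One loan applicant may find it easy to pay down a balance and hard to change jobs, while another finds the opposite. These two applicants rank their possible modifications differently, which no choice of radii in a common metric can express. We therefore give each agent a hidden *type*, which selects one of $k$ metrics.

The common ranking is central to the algorithms of SBM. It orders the hypotheses by their distance from the agent, so that a mistake of the median hypothesis refutes half of them. With several metrics, the learner does not know which order explains a mistake. Its only further evidence is the point to which the agent moved. For one metric this point is redundant once the original features are known. For several metrics it becomes the basis of our algorithms.

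**Related work.** SBM is the closest work. It treats one metric and unrestricted manipulation sets, and its lower bound for the latter uses initial segments of all $n!$ orders of $n$ points. We adopt its protocol and its idea of deploying unions of random hypotheses at several scales.

Dong et al. (2018) study unknown individual costs for linear classifiers. Sundaram et al. (2021) allow known instance-dependent costs, and Rosenfeld and Rosenfeld (2024) consider a single deployment under an uncertain cost. Cohen et al. (2024) and Ahmadi et al. (2024) learn with a manipulation graph from a known family. Their bounds depend on the degree, and either one graph governs all agents or the best single graph is the benchmark. Here the metric may change in every round, and degrees are unbounded. Hutton et al. (2026) show that, for a known graph and hidden original features, randomized learners can be forced to make $\Omega(\min\{\sqrt T,n\})$ mistakes. In our model the dependence on the horizon is logarithmic for fixed $k$, until it saturates.

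Several of our tools come from elsewhere. Balcan et al. (2015) exploit linearity in the frequencies of $k$ follower types in Stackelberg games. That approach does not apply directly here, because each metric comes with unboundedly many radii. Our rank argument follows Russo and Van Roy (2016). Lemma 1 is a version of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). Algorithm 2 uses the simultaneous eating procedure of Bogomolnaia and Moulin (2001).

## 2 Model

**Strategic classification.** Let $\mathcal X$ be a finite feature space with known metrics $d_1,\dots,d_k$. No bound depends on $|\mathcal X|$. We identify a classifier with its positive region $f\subseteq\mathcal X$ and write $d_j(x,f)=\min_{z\in f}d_j(x,z)$, with $d_j(x,\emptyset)=\infty$. The class $\mathcal H$ contains $n\ge2$ classifiers. We write $\log$ for $\log_2$.

An *agent* $\omega=(x,j,r,y)$ has features $x$, type $j\in[k]$, radius $r\in[0,\infty)$ and label $y\in\{\pm1\}$. She *reaches* $f$ if $d_j(x,f)\le r$. In that case she moves to a $d_j$-nearest point $\Delta\in f$ and is predicted positive. Otherwise $\Delta=x$ and she is predicted negative. A classifier is *consistent* with her if this prediction equals $y$.

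For each $x$ and $j$, ties are broken by a known linear order $\preceq_j$ on $\mathcal X$ that refines distance from $x$. Thus an agent who reaches $f$ moves to its *first point* in this order. Only the randomized upper bounds use this assumption.

**Online learning.** Each round proceeds as follows.

> **Protocol 1.**
> 1. An agent $(x_t,j_t,r_t,y_t)$ arrives, and $x_t$ is revealed.
> 2. The learner deploys any classifier $f_t$, possibly drawn at random.
> 3. The agent responds to the realized $f_t$, and the learner observes $\Delta_t$ and $y_t$.

Following SBM, we call this the setting $(x,\Delta)$. In the harder setting $(\perp,(x,\Delta))$, the vector $x_t$ is withheld until step 3. The type and radius are never revealed.

We assume *realizability*: some $h^*\in\mathcal H$ is consistent with every agent. In the setting $(x,\Delta)$, let $\mathrm{MB}^{\det}(k,n)$ be the optimal deterministic mistake bound. Let $\mathrm{MB}(k,n,T)$ be the optimal bound on the expected mistakes of a randomized learner over fixed sequences of length $T$. Both are worst cases over instances with $k$ metrics and $n$ hypotheses.

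**PAC learning.** Here the agents are i.i.d. from a realizable distribution. After the interaction, the learner outputs one classifier, which cannot depend on the test agent. Its loss is the probability that it is inconsistent with a fresh agent. We write $\mathrm{SC}(k,n,\varepsilon)$, subscripted by the setting, for the worst-case number of rounds needed for expected loss at most $\varepsilon\le 1/10$. The boosting scheme in Appendix A.1 of SBM converts such a guarantee into a high-probability one.

## 3 Overview of Results

With one metric, strategic behavior leaves the mistake bound at $\log n$. With arbitrary manipulation sets, trying the hypotheses one at a time is nearly optimal. We ask what lies between.

> ***How much harder does learning become when each agent privately uses one of $k$ metrics?***

Put $\tau=T/\log n$, assume $\tau\ge4$, and let $\kappa=\min\{2^k,k\log\tau\}$.

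- **Deterministic online learning** costs a factor exponential in $k$. Already $\lceil\log n\rceil$ metrics can force $n-1$ mistakes.
- **Randomized online learning** costs a factor of about $\kappa$. For $n=2^k$, an adversary can still force $\Omega(2^k)$ mistakes, but doing so takes a number of rounds doubly exponential in $k$.
- **PAC learning** costs a factor of about $k$. A factor of about $k^2$ suffices even when $x_t$ is revealed late.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| $\mathrm{MB}^{\det}$ | $M_k(n)=\Theta(2^k\log(1+n/2^k))$ (Thm 1) | $M_k(n)$ (Thm 1) |
| $\mathrm{MB}$ | $O(\kappa\log^3\kappa\,\log n)$ (Thms 1, 2) | $\Omega(\kappa\log n/\log^3\kappa)$ (Thm 3) |
| $\mathrm{SC}_{x,\Delta}$ | $O(\frac{k\log n}{\varepsilon}\log^2\frac1\varepsilon)$ (Thm 4) | $\Omega(\frac{k\log n}{\varepsilon\log^2k})$ (Thm 5) |
| $\mathrm{SC}_{\perp,(x,\Delta)}$ | $O(\frac{k^2\log n}{\varepsilon}\log^2\frac k\varepsilon)$ (Thm 6) | $\Omega(\frac{k\log n}{\varepsilon\log^2k})$ (Thm 5) |

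*Table 1. The lower bounds hold in the parameter ranges stated in the theorems.*

## 4 Ball Manipulations under Several Metrics

We first show why the manipulated vector matters.

**Example 1.** Let $\mathcal H$ consist of the singletons $\{z_1\},\dots,\{z_n\}$. Seen from a point $x$, the distances to $z_1,\dots,z_n$ increase in one metric and decrease in another. Suppose a deterministic learner observes predictions and labels but not $\Delta$.

If it accepts $x$, it errs on a negative agent of radius zero. If it accepts nothing, it errs on a positive agent who reaches every $z_a$. Neither mistake refutes a hypothesis. If it accepts some $z_b$, a false positive is compatible with every target $\{z_a\}$ with $a\ne b$, since one of the two types can reach $z_b$ without reaching $z_a$. Two metrics therefore force $n-1$ mistakes.

### 4.1 Setting $(x,\Delta)$: Original Features Revealed before Deployment

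#### 4.1.1 Results in the Online Learning Model

Define
$$M_k(1)=0,\qquad M_k(n)=1+M_k\big(n-\lceil n/2^k\rceil\big)\quad(n\ge2).$$

**Theorem 1.** *For all $k\ge1$ and $n\ge2$,*
$$\mathrm{MB}^{\det}(k,n)=M_k(n)=\Theta\big(2^k\log(1+n/2^k)\big).$$
*Algorithm 1 attains this bound under arbitrary tie-breaking.*

For $k=1$ this is $\lfloor\log n\rfloor$, the guarantee of Strategic Halving in SBM. To describe the algorithm, fix $x=x_t$ and the version space $V$, and put
$$J_f(z)=\{j:d_j(x,z)=d_j(x,f)\},$$
$$V(z,J)=\{h\in V:d_j(x,h)\le d_j(x,z)\text{ for all }j\in J\}.$$
A false positive at $z$ refutes all of $V(z,J_f(z))$. The algorithm shrinks $f$ until every possible false positive refutes many hypotheses.

> **Algorithm 1: Strategic Peeling.** Start with $V=\mathcal H$. In each round:
> 1. Set $q=\lceil|V|/2^k\rceil$ and $U=V$. Throughout the round, let $f=\bigcup_{h\in U}h$.
> 2. While some $z\in f$ has $J_f(z)\ne\emptyset$ and $|V(z,J_f(z))|<q$, remove from $U$ one hypothesis containing $z$.
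> 3. Deploy $f$.
> 4. After a false negative, remove $U$ from $V$. After a false positive, remove $V(\Delta,J_f(\Delta))$ from $V$.

Each nonempty set of types can cause fewer than $q$ removals in step 2, which explains the factor $2^k$. Appendix B proves Theorem 1.

Randomization gives an exponential improvement in $k$ over moderate horizons.

**Theorem 2.** *Algorithm 2 makes $O(k\log^3(2k)\,\log\tau\,\log n)$ mistakes in expectation in $T$ rounds.*

For $\lambda:\mathcal H\to[0,\infty)$, a *$\lambda$-union* is obtained by selecting each $h$ independently with probability $1-e^{-\lambda(h)}$ and taking the union. The operation $\mathrm{Probe}(A,\lambda)$ deploys $A$ or $A\cup B$ with equal probability, where $B$ is a fresh $\lambda$-union.

Consider an agent who would move to $z\in A$ if $A$ were deployed. Whether she still moves to $z$ under $A\cup B$ depends on her type but not on her radius. A probe therefore gives linear measurements whose dimension is the number of types that choose $z$. The algorithm arranges that, when this dimension is large, many hypotheses are at stake.

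> **Algorithm 2: Randomized Peeling.** Set $L=\lceil\log(1+\tau)\rceil$ and $\ell=\lceil\log k\rceil+1$. Start with $\mu$ uniform on $\mathcal H$. In each round:
> 1. Simulate the following process for times $u\in[0,L]$, giving each $h$ initial mass $\mu(h)$. Let $A(u)$ be the union of the hypotheses with positive remaining mass. Each type finds its first point in $A(u)$ and consumes, at rate $1/(2kL)$, the lowest-indexed remaining hypothesis containing that point. Consumption stops if $A(u)$ is empty.
> 2. Draw $i\in[L]$ with probability $p_i=2^{i-1}/(2^L-1)$. Draw $u$ uniformly from $[i-\frac12,i]$ and, independently, $m$ uniformly from $\{2L,4L,\dots,2^\ell L\}$.
> 3. Run $\mathrm{Probe}(A(u),m\mu_i)$, where $\mu_i(h)$ is the mass of $h$ consumed during $[i-1,i]$.
> 4. Update $\mu$ by Lemma 1, using the function $b$ in (6).

The proof is in Appendix C. The factor $\log\tau$ counts the layers of the process, and the next theorem shows that it is necessary up to lower-order factors.

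**Theorem 3.** *If $n\ge\kappa$ and $\tau\ge\kappa^8$, then*
$$\mathrm{MB}(k,n,T)=\Omega(\kappa\log n/\log^3\kappa).$$
*Moreover, $\mathrm{MB}(k,2^k,T)=\Omega(2^k)$ for all sufficiently large $T$.*

In the hard distribution, large radii are very rare. Almost every false positive then occurs at the cheapest accepted point, whichever classifier was drawn. This lets an oblivious adversary imitate one who sees the learner's random choices. Appendix D gives the details.

#### 4.1.2 Results in the PAC Learning Model

Training mistakes are free in the PAC model, so the learner can test for the two kinds of error separately.

> **Algorithm 3.** Set $w=2$, and let $M$ be the least power of two with $M\ge2w/\varepsilon$. Start with $\mu$ uniform. In each round, run one of the following tests, each with probability $1/2$.
> - *Negative test.* Draw $m$ uniformly from $\{1,2,4,\dots,M\}$ and an $m\mu$-union $A$. Run $\mathrm{Probe}(A,m\mu)$.
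> - *Positive test.* Draw $j'$ uniformly from $[k]$ and $h'\sim\mu$. Deploy the union of all $h$ with $d_{j'}(x_t,h)\ge d_{j'}(x_t,h')$.
>
> Then update $\mu$ by Lemma 1, using the function $b$ in (9). At the end, pick a uniformly random round and output the union of $w$ independent draws from the distribution held at its start.

**Theorem 4.** *Algorithm 3 achieves $\mathrm{SC}_{x,\Delta}(k,n,\varepsilon)=O\big(\frac{k\log n}{\varepsilon}\log^2\frac1\varepsilon\big)$.*

**Theorem 5.** *For $4\le k\le n$, we have $\mathrm{SC}_{x,\Delta}(k,n,\varepsilon)=\Omega\big(\frac{k\log n}{\varepsilon\log^2k}\big)$.*

These are proved in Appendices E and F.

### 4.2 Setting $(\perp,(x,\Delta))$: Original Features Revealed after Deployment

In this setting, one metric already forces $n-1$ online mistakes (SBM, Theorem 3), so we consider only PAC learning. The positive test is the only deployment in Algorithm 3 that uses $x_t$. We replace it by the union of $2k-1$ independent draws from $\mu$, and we set $w=2k$.

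**Theorem 6.** *The modified algorithm achieves $\mathrm{SC}_{\perp,(x,\Delta)}(k,n,\varepsilon)=O\big(\frac{k^2\log n}{\varepsilon}\log^2\frac k\varepsilon\big)$.*

Appendix E proves this together with Theorem 4.

## 5 Discussion and Open Problems

In the setting $(x,\Delta)$, logarithmic dependence on the class size survives any fixed number of private metrics. The cost in $k$ is exponential for a guarantee over all horizons, and nearly linear for a polynomial horizon or a fixed distribution. Three questions remain.

**Late features.** Theorems 5 and 6 leave a gap between $k$ and $k^2$. The extra factor comes from the size of the output union.

**Tie-breaking.** Do the randomized upper bounds hold when each agent breaks ties in a private way?

**Computation.** Algorithm 1 runs in polynomial time on an explicitly given instance. The randomized algorithms obtain their updates from a finite convex feasibility problem, which we do not know how to solve efficiently.

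## Appendix A: Technical Lemmas

### A.1 Converting information into an update rule

Fix $x$ and a distribution $\mu$ on $\mathcal H$. We identify agents at $x$ who have the same type, ball and label, which leaves finitely many. A pair $(h,\omega)$ is *admissible* if $\mu(h)>0$ and $h$ is consistent with $\omega$. A *prior* $\pi$ is any distribution on admissible pairs. Its first marginal need not be $\mu$.

For a classifier $f$, let $P_f$ be the law of $(h,\Delta,y)$ under $\pi$. Let $Q_f$ be the product of $\mu$ and the law of $(\Delta,y)$. Define $I_\pi(f)=\mathrm{KL}(P_f\|Q_f)$, in nats. We will use the standard inequality
$$I_\pi(f)\ge\sum_{h,\Delta,y}\Big(\sqrt{P_f(h,\Delta,y)}-\sqrt{Q_f(h,\Delta,y)}\Big)^2.\tag{1}$$

**Lemma 1.** *Let $\rho$ be a distribution on classifiers and $b$ a real function of the agent. Suppose that $\mathbb E_{f\sim\rho}I_\pi(f)\ge\mathbb E_\pi b(\omega)$ for every prior $\pi$. Then there are distributions $\nu_o$ on $\mathcal H$, indexed by observations $o=(f,\Delta,y)$, such that every admissible pair $(h,\omega)$ satisfies*
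$$\mathbb E_{f\sim\rho}\ln\frac{\nu_o(h)}{\mu(h)}\ge b(\omega),$$
*where $o$ is the observation produced by $f$ and $\omega$.*

*Proof.* For a rule $\nu=(\nu_o)$, let $G_\nu(h,\omega)\in[-\infty,\infty)$ be the left side minus the right side. It is concave and upper semicontinuous on the compact convex set of rules. Hence the set $\mathcal C$ of real vectors $v$ satisfying $v\le G_\nu$ for some $\nu$ is convex, closed and downward closed. It is nonempty, as the rule $\nu_o=\mu$ shows.

Suppose $0\notin\mathcal C$. Separation gives a vector $\pi$ with $\sup_{v\in\mathcal C}\langle\pi,v\rangle<0$. Downward closure forces $\pi\ge0$, so we may normalize it to a prior.

For $\beta\in(0,1)$, take $\nu_o=(1-\beta)\pi(\cdot\mid o)+\beta\mu$, using $\mu$ as the posterior when $o$ has probability zero. Then $G_\nu$ is finite, so it belongs to $\mathcal C$, and
$$\langle\pi,G_\nu\rangle\ge\mathbb E I_\pi(f)-\mathbb E_\pi b+\ln(1-\beta)\ge\ln(1-\beta).$$
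Letting $\beta\to0$ gives a contradiction. ∎

To *update by Lemma 1* means to replace $\mu$ by $\nu_o$. On a realizable sequence, $\ln\mu(h^*)$ starts at $-\ln n$, stays finite almost surely and never exceeds zero. So if round $t$ uses the function $b_t$, then
$$\mathbb E\sum_{t=1}^T b_t(\omega_t)\le\ln n.\tag{2}$$

### A.2 Information gain from the two kinds of mistake

Fix a prior and write $I=I_\pi$. Let
$$R(f)=\{h:d_j(x,h)\ge d_j(x,f)\text{ for all }j\}.$$
This set contains every $h\subseteq f$.

**Lemma 2.** *For every $f$, we have $I(f)\ge\mu(R(f))\Pr_\pi[f\text{ makes a false negative}]$.*

*Proof.* If $x\in f$, there are no false negatives. Otherwise a false negative is exactly the feedback $(\Delta,y)=(x,+1)$. An agent who misses $f$ misses every $h\in R(f)$, so $P_f(h,x,+1)=0$ for these $h$. Keep only these terms in (1). ∎

For false positives, fix a nonempty set $A$ and weights $\lambda$. Let $z_j$ be the first point of $A$ for type $j$, and define
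$$s_j=|\{j':z_{j'}=z_j\}|,\qquad H_j=\{h:h\text{ contains a point}\preceq_j z_j\},\qquad\lambda_j=\sum_{h\in H_j}\lambda(h).$$
Let $g_j$ be the probability that the agent is negative, has type $j$ and reaches $A$. Put $F=\sum_jg_j$. We use the convention $0/0=0$.

**Lemma 3.** *Suppose $\lambda\le m\mu$. For $s\ge1$, put $\gamma=\sum_{j:s_j\le s}g_j\lambda_je^{-\lambda_j}$. The classifier $f$ deployed by $\mathrm{Probe}(A,\lambda)$ satisfies*
$$\mathbb E I(f)\ge\frac{\gamma^2}{32\,smF}.$$

*Proof.* Write $I_0=I(A)+\mathbb E_BI(A\cup B)=2\,\mathbb EI(f)$. Fix a point $z$ whose block $J=\{j:z_j=z\}$ has size between $1$ and $s$. The vectors and matrices below are indexed by $J$. Put $F_z=\sum_{j\in J}g_j$. For $\mu(h)>0$, define
$$v_h(j)=\frac{\Pr_\pi[\text{hypothesis }h,\ \text{type }j,\ y=-1,\ \text{the agent reaches }A]}{\mu(h)}.$$

*The feedback is linear.* Let $\psi(j)$ indicate that no member of $H_j$ was selected for $B$. Under $A$, the cell $(h,z,-1)$ has $P$-mass $\mu(h)\|v_h\|_1$ and $Q$-mass $\mu(h)F_z$.

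If $z\notin B$, an agent moves to $z$ under $A\cup B$ exactly when she reaches $A$ and has a type $j\in J$ with $\psi(j)=1$. The two masses are then $\mu(h)\langle v_h,\psi\rangle$ and $\mu(h)\langle g,\psi\rangle$. If $z\in B$, then $\psi=0$. Define
$$D_{z,h}=\Big(\sqrt{\|v_h\|_1}-\sqrt{F_z}\Big)^2+\mathbb E\Big(\sqrt{\langle v_h,\psi\rangle}-\sqrt{\langle g,\psi\rangle}\Big)^2.$$
Summing over all such $z$, inequality (1) gives
$$\sum_{z,h}\lambda(h)D_{z,h}\le m\sum_{z,h}\mu(h)D_{z,h}\le mI_0.\tag{3}$$

*The random union measures each hypothesis.* Define
$$\phi_h(j)=e^{-\lambda_j}\mathbf 1[h\in H_j],\qquad W=\sum_h\lambda(h)\phi_h\phi_h^\top.$$
The matrix $\Gamma_{jj'}=\sum_{h\in H_j\cap H_{j'}}\lambda(h)$ is positive semidefinite, and
$$\mathbb E[\psi(j)\psi(j')]=e^{-\lambda_j-\lambda_{j'}}e^{\Gamma_{jj'}},\qquad W_{jj'}=e^{-\lambda_j-\lambda_{j'}}\Gamma_{jj'}.$$
By the Schur product theorem, every entrywise power of $\Gamma$ is positive semidefinite. Expanding the exponential gives $\mathbb E\psi\psi^\top\succeq W$.

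For $\lambda(h)>0$, the vector $\phi_h$ lies in the range of $W$. Put $\theta_{z,h}=\phi_h^\top W^+\phi_h$, where $W^+$ is the pseudoinverse. Then
$$\sum_h\lambda(h)\theta_{z,h}=\operatorname{rank}W\le s.\tag{4}$$

*Consistency forces a discrepancy.* An agent of type $j$ who reaches $A$ reaches every member of $H_j$. Admissibility therefore gives $\langle v_h,\phi_h\rangle=0$. Put $a_{z,h}=\langle g,\phi_h\rangle\in[0,F_z]$. For $\lambda(h)>0$, Cauchy–Schwarz yields
$$a_{z,h}^2=\langle g-v_h,\phi_h\rangle^2\le\theta_{z,h}\,(g-v_h)^\top W(g-v_h)\le\theta_{z,h}\,\mathbb E\langle g-v_h,\psi\rangle^2.$$
If $\|v_h\|_1\le4F_z$, factoring the difference of squares bounds the last expectation by $9F_zD_{z,h}$. Otherwise $D_{z,h}\ge F_z\ge a_{z,h}$. In both cases,
$$a_{z,h}\le3\sqrt{F_z\theta_{z,h}D_{z,h}}+D_{z,h}.$$

Multiply by $\lambda(h)$ and sum over $z$ and $h$. The left side becomes $\gamma$. By Cauchy–Schwarz, (3) and (4),
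$$\gamma\le3\sqrt{sFmI_0}+mI_0.$$
If $mI_0<\gamma^2/(16sF)$, then $\gamma\le F$ makes the right side less than $3\gamma/4+\gamma/16$, a contradiction. ∎

### A.3 A template for the lower bounds

Take $K$ distinct vectors $c_a\in\{1,2,\dots\}^k$, indexed by *colors* $a$. Equip $\mathbb R^k$ with the metrics
$$d_j(u,v)^2=(u_j-v_j)^2+\beta^2\sum_{i\ne j}(u_i-v_i)^2.$$
Choose $\beta>0$ so small that $c_{a,j}\le d_j(0,c_a)<c_{a,j}+\frac12$ for all $a$ and $j$.

For each coloring $\sigma$ of $[n]$, create a *cluster* with a base point $x_\sigma$ and points $z_a=x_\sigma+c_a$. Place the clusters so far apart that none of the agents below can leave her own. Let $\mathcal X$ be their union. Hypothesis $h_i$ accepts exactly the point $z_{\sigma(i)}$ in cluster $\sigma$.

All agents start at base points. For an integer $b$, an agent of type $j$ and radius $b+\frac12$ reaches exactly those $z_a$ with $c_{a,j}\le b$. A *null agent* has radius zero and label $-1$, and is consistent with every hypothesis.

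For randomized learners, let $C=\lfloor\log_Kn\rfloor$ and identify $K^C$ of the hypotheses with the $C$-tuples of colors. We draw the target uniformly from these and use $C$ clusters whose colorings read off the coordinates. The target's colors in these clusters are then independent and uniform.

We compare the true run with a *reference run*, in which the learner receives artificial feedback. Share the learner's random bits and couple the feedback maximally in each round. A union bound over the first disagreement gives
$$\Pr[\text{the runs differ}]\le\mathbb E_{\rm ref}\sum_t\mathrm{TV}_t.\tag{5}$$
Here $\mathrm{TV}_t$ is the total variation distance between the two feedback laws for the classifier deployed in round $t$ of the reference run. The same bound holds up to any bounded stopping time of that run.

## Appendix B: Proof of Theorem 1

The map $N\mapsto N-\lceil N/2^k\rceil=\lfloor(1-2^{-k})N\rfloor$ is nondecreasing, so $M_k$ is nondecreasing. The map subtracts one when $N\le2^k$. When $N\ge2^k$, it multiplies $N$ by a factor between $(1-2^{-k})^2$ and $1-2^{-k}$. This gives the stated order of $M_k(n)$.

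**Upper bound.** Tag each hypothesis removed in step 2 with the set $J_f(z)$ that caused its removal. Fix a tag $J$, and let $z$ be the point at its last use. Suppose $h'$ received this tag at the point $z'$, when the union was $f'$. The union only shrinks, so $z\in f'$. For each $j\in J$,
$$d_j(x,h')\le d_j(x,z')=d_j(x,f')\le d_j(x,z).$$
Thus every hypothesis tagged $J$ lies in $V(z,J)$, which has at most $q-1$ members. Since $|V|\ge2^k(q-1)+1$, the loop ends with
$$|U|\ge|V|-(2^k-1)(q-1)\ge q.$$

A false negative refutes all of $U$. After a false positive, the agent's type $j$ lies in $J_f(\Delta)$ and her radius is at least $d_j(x,\Delta)$. She therefore refutes all of $V(\Delta,J_f(\Delta))$, which has at least $q$ members because the loop ended.

Each mistake removes at least $\lceil|V|/2^k\rceil$ hypotheses, and $h^*$ is never removed. Hence there are at most $M_k(n)$ mistakes.

**Construction for the lower bound.** Use the template with colors $0,\dots,2^k-1$. Set $c_{a,j}=a$ if bit $j$ of $a$ is one, and $c_{a,j}=2^k$ otherwise. These costs have the following property.

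> $(*)$ For $b\ge1$ and $a\ne b$, some agent of radius $b+\frac12$ reaches $z_b$ but not $z_a$. She reaches neither $z_0$ nor any color greater than $b$.

Indeed, if $a>b$, any one-bit of $b$ serves as her type. If $a<b$, choose a bit that is one in $b$ and zero in $a$.

**The adversary.** Maintain a set $S$ of candidate indices, initially $[n]$. Present $x_\sigma$, where $\sigma$ gives each color to at most $\lceil|S|/2^k\rceil$ candidates. Respond to the learner's classifier $f$ as follows.

1. If $x_\sigma\in f$, use a null agent.
2. Otherwise, if $f$ contains a point of nonzero color in this cluster, let $b$ be the least such color. Report $(z_b,-1)$ and discard the candidates of color $b$. By $(*)$, every other candidate is consistent with an agent who produces this feedback.
3. Otherwise, report $(x_\sigma,+1)$ and discard the candidates of color $0$. A candidate of color $a\ne0$ is consistent with a positive agent of radius $a+\frac12$ whose type is a one-bit of $a$. This agent misses $f$.

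Every round is a mistake and discards at most $\lceil|S|/2^k\rceil$ candidates. By monotonicity, some candidate survives $M_k(n)$ rounds. Choosing the agents for that candidate gives a realizable sequence with the same transcript. ∎

## Appendix C: Proof of Theorem 2

Fix a round and a prior. Let $F_i$ be the probability that the agent is negative and reaches $A(i)$, so that $F_0\ge\dots\ge F_L$.

**Information from one layer.** Condition on $i$. We claim that
$$\mathbb E[I(f)\mid i]\ge\frac{F_i^2}{2^{14}\ell^3kL\,F_{i-1}}.$$
We may assume $F_i>0$, so that consumption continues throughout $[i-1,i]$. Let $z_j(u)$, $s_j(u)$ and $H_j(u)$ be the objects of Lemma 3 for $A(u)$. Put
$$q_j(u)=\mu_i(H_j(u)),\qquad S_j(u)=\int_{i-1}^u s_j(v)\,dv.$$

At each time $v\le u$, the $s_j(v)$ types that share the point $z_j(v)$ consume a hypothesis containing it. That hypothesis belongs to $H_j(u)$, because $z_j(v)\preceq_jz_j(u)$. The whole layer has mass $1/(2L)$. Hence, for $u\in[i-\frac12,i]$,
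$$\frac1{4kL}\le\frac{S_j(u)}{2kL}\le q_j(u)\le\frac1{2L}.$$
In particular, at least one of the $\ell$ values of $m$ gives $mq_j(u)\in[\frac12,1]$.

We also have
$$\mathbb E_u\frac{s_j(u)}{S_j(u)}=2\ln\frac{S_j(i)}{S_j(i-\frac12)}\le2\ln(2k)\le2\ell.$$
By Markov's inequality, $s_j(u)\le4\ell S_j(u)\le8\ell kL\,q_j(u)$ with probability at least $1/2$. So, with probability at least $1/(2\ell)$ over $(u,m)$,
$$\lambda_j=mq_j(u)\in[\tfrac12,1]\qquad\text{and}\qquad s_j(u)\le8\ell kL/m.$$
On this event $\lambda_je^{-\lambda_j}\ge1/4$.

Apply Lemma 3 with $s=8\ell kL/m\ge1$, noting that $m\mu_i\le m\mu$. Since $A(i)\subseteq A(u)\subseteq A(i-1)$, we have $\mathbb E[\gamma\mid i]\ge F_i/(8\ell)$ and $F\le F_{i-1}$. Jensen's inequality gives the claim.

**Summing the layers.** A classifier drawn from layer $i$ is contained in $A(i-1)$. The probability of a false positive is therefore at most $Z=\sum_ip_iF_{i-1}$.

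Since $p_{i+1}=2p_i$, we have $\sum_ip_iF_i\ge(Z-p_1)/2$. Using $F_i^2/F_{i-1}\ge F_i/2-F_{i-1}/16$, we obtain
$$2^{14}\ell^3kL\;\mathbb EI(f)\ge\frac{Z-p_1}4-\frac Z{16}\ge\frac{Z-2p_1}8.$$

The process consumes total mass at most $1/2$, and every hypothesis not exhausted at time $u$ is a subset of $f$. By Lemma 2, the probability of a false negative is at most $2\,\mathbb EI(f)$.

**Mistake bound.** These estimates hold for every prior, so Lemma 1 applies with
$$b(\omega)=\frac{\Pr_f[f\text{ errs on }\omega]-2p_1}{2^{18}\ell^3kL}.\tag{6}$$
By (2), the expected number of mistakes is at most
$$2^{18}\ell^3kL\ln n+\frac{2T}{2^L-1}.$$
The last term is at most $2\log n$ by the choice of $L$. ∎

## Appendix D: Proof of Theorem 3

Fix $\ell\in[k]$, and put $G=\lfloor k/\ell\rfloor$, $N=2^\ell-1$ and $K=GN$. Suppose $8\le K\le n$. We first show how to force $CK/32$ expected mistakes in $CK^{2N+3}$ rounds, where $C=\lfloor\log_Kn\rfloor$.

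**Construction.** Use the template with colors $(g,b)\in[G]\times[N]$, and call $b$ the *level* of the color. Index $G\ell$ of the types by $[G]\times[\ell]$. Color $(g,b)$ has cost $b$ for type $(g,j)$ if bit $j$ of $b$ is one. All other costs are $N+1$.

Visit the $C$ clusters in turn, for $T_0=K^{2N+3}$ rounds each. Put $\delta=K^{-2}$. In a cluster where the target has color $a$, draw the agents independently as follows.

- For each color $(g,b)\ne a$, with probability $\delta^b$, send a negative agent of radius $b+\frac12$ who reaches $z_{(g,b)}$ but not $z_a$. She exists by the argument for $(*)$. She reaches only colors of group $g$ and level at most $b$.
- With probability $\delta^{N+1}$, send a positive agent who reaches $z_a$.
- Otherwise, send a null agent.

**Information gain from different choices of $f_t$.** We define reference feedback that does not depend on $a$. If $f$ contains the base point, or contains no point of the cluster, the true feedback law is already independent of $a$, and we use it.

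Otherwise, let $b$ be the least level accepted by $f$, and let $E$ be the set of accepted colors at that level. The reference reports $(z_e,-1)$ with probability $\delta^b$ for each $e\in E$. With the remaining probability it reports $(x,-1)$.

Let $e(f)$ be the mistake probability under the reference. In every case $e(f)\ge\delta^{N+1}$, and in the last case $e(f)=|E|\delta^b$.

In that last case, negative agents of level below $b$ miss $f$. The agent associated with $(g,b)$ moves to $z_{(g,b)}$ if this color is in $E$, and misses $f$ otherwise. The two laws thus differ only through the omitted color $a$, the agents of higher level, and the positive agent. Hence
$$\mathrm{TV}\le\delta^b\,\mathbf 1[a\in E]+K\delta^{b+1}.$$
The average of this bound over $a$ is at most $2e(f)/K$.

**Counting mistakes.** The color $a$ is independent of the history before its cluster is visited. Stop the reference run after $m=\lfloor K/8\rfloor$ mistakes or $T_0$ rounds, whichever comes first. Then $\mathbb E\sum_te(f_t)\le m$. By (5), the runs differ with probability at most $2m/K\le1/4$.

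If the reference run were continued indefinitely, its $m$-th mistake would come after at most $m\delta^{-N-1}\le T_0/8$ rounds in expectation. So it comes within $T_0$ rounds with probability at least $7/8$.

The true run therefore makes at least $m\ge K/16$ mistakes in the cluster with probability at least $1/2$. Summing over clusters gives $CK/32$ expected mistakes, and some fixed realizable sequence attains this average. Any remaining rounds are filled with null agents.

**Choice of parameters.** Let $\ell\le k$ be the largest positive integer with $2^{\ell+2}\log\kappa\le\log\tau$. It exists because $\tau\ge\kappa^8$. We have $K\le2^{G\ell}\le2^k$ and $K\le k2^\ell\le k\log\tau$. Thus $K\le\kappa\le n$, $\ell\le2\log\kappa$, and $T_0\le\kappa^{2^{\ell+2}}\le\tau$.

If $\ell=k$, then $K\ge\kappa/2$. Otherwise, maximality gives
$$K\ge\frac{k2^\ell}{4\ell}\ge\frac{k\log\tau}{32\,\ell\log\kappa}\ge\frac{\kappa}{64\log^2\kappa}.$$

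If $K\ge8$, then $CT_0\le T$ and $C\ge\log n/(2\log\kappa)$, which proves the first assertion. If $K<8$, then $\kappa$ is bounded by an absolute constant. In this case it suffices to use agents of radius zero with random labels on $\lfloor\log n\rfloor$ shattered points.

For the second assertion, take $\ell=k\ge4$, so that $K=2^k-1$ and $C\ge1$. Smaller $k$ are again covered by agents of radius zero. ∎

## Appendix E: Proofs of Theorems 4 and 6

Fix a round and a prior. Let $q=q(\omega)$ be the $\mu$-mass of the hypotheses that $\omega$ reaches. Let $\mathcal L_\mu(\omega)$ be the probability that the union of $w$ independent draws from $\mu$ errs on $\omega$. It equals $(1-q)^w$ for a positive agent and is at most $wq$ for a negative agent. Write $I_-$ and $I_+$ for the expectation of $I(f)$ under the negative and positive tests.

**Negative agents.** Define
$$\bar q=\mathbb E\big[q\,\mathbf 1\{y=-1\}\big],\qquad\bar q_m=\mathbb E\big[q\,\mathbf 1\{y=-1,\ \tfrac12<mq\le1\}\big].$$
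Fix $m$ and apply Lemma 3 with $s=k$, setting $\gamma=F=0$ when $A$ is empty. An agent reaches $A$ with probability $1-e^{-mq}\le mq$, so $\mathbb E_AF\le m\bar q$.

To bound $\gamma$, fix a negative agent of type $j$ with $\frac12<mq\le1$. Sort the hypotheses by their first points under $\preceq_j$, with the empty classifier last if present. Lay them along the half-line as consecutive intervals of lengths $m\mu(h)$. We can generate $A$ by selecting the intervals hit by a unit-rate Poisson process.

The hypotheses she reaches fill an initial segment of length $mq$. If the first arrival is at $\xi\le\frac12$, she reaches $A$ and $\xi\le\lambda_j\le1$. Therefore
$$\mathbb E_A\big[\mathbf 1\{\text{she reaches }A\}\,\lambda_je^{-\lambda_j}\big]\ge e^{-1}\int_0^{1/2}\xi e^{-\xi}\,d\xi>\frac1{32}.$$
Such agents have probability at least $m\bar q_m$, so $\mathbb E_A\gamma\ge m\bar q_m/32$.

Since $\mathbb E[\gamma^2/F]\ge(\mathbb E\gamma)^2/\mathbb EF$, the expected information at scale $m$ is at least $\bar q_m^2/(2^{15}k\bar q)$. There are $N=1+\log M$ scales, and $\sum_m\bar q_m\ge\bar q-1/(2M)$. By Cauchy–Schwarz,
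$$I_-\ge\frac{(\sum_m\bar q_m)^2}{2^{15}kN^2\,\bar q}\ge\frac{\bar q-1/M}{2^{15}kN^2}.\tag{7}$$

**Positive agents.** By Lemma 2, $I_+$ is at least the probability that $f$ makes a false negative and an independent draw $h\sim\mu$ lies in $R(f)$. Fix a positive agent of type $j$ and radius $r$.

In the setting $(x,\Delta)$, this event occurs whenever $j'=j$ and $r<d_j(x,h')\le d_j(x,h)$. By symmetry between $h$ and $h'$, its probability is at least $(1-q)^2/(2k)$.

In the setting $(\perp,(x,\Delta))$, consider $h$ together with the $2k-1$ draws that form $f$. The agent misses all of them with probability $(1-q)^{2k}$, and they remain exchangeable given this event. We have $h\notin R(f)$ only if $h$ is the unique nearest draw for some type. At most $k$ of the $2k$ draws have this property. The required event therefore has probability at least $(1-q)^{2k}/2$.

In both settings,
$$\mathbb E\big[(1-q)^w\,\mathbf 1\{y=+1\}\big]\le2k\,I_+.\tag{8}$$

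**Loss analysis.** Since $\mathbb EI(f)=(I_-+I_+)/2$, inequalities (7) and (8) show that Lemma 1 applies with
$$b(\omega)=\frac{\mathcal L_\mu(\omega)-w/M}{2^{16}wkN^2}.\tag{9}$$
The update rule depends on $x_t$, which is known by the end of the round in both settings.

The distribution held at the start of round $t$ is independent of agent $t$. By (2), the expected loss of the output is at most
$$\frac{2^{16}wkN^2\ln n}{T}+\frac wM.$$
This is at most $\varepsilon$ once $T\ge2^{17}wkN^2\ln n/\varepsilon$. Since $N=O(\log(w/\varepsilon))$, the choices $w=2$ and $w=2k$ give Theorems 4 and 6. ∎

## Appendix F: Proof of Theorem 5

**Construction.** Put $\ell=\lfloor\log k\rfloor$, $K=2^\ell-1\ge3$ and $p=5\varepsilon\le\frac12$. Use the template with the nonzero vectors of $\mathbb F_2^\ell$ as colors, also read as the integers $1,\dots,K$. Index $2^\ell$ of the types by $u\in\mathbb F_2^\ell$. Set $c_{a,u}=a$ if $u=0$ or $\langle a,u\rangle=1$. All other costs are $K+1$.

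Each agent starts in one of the $C$ clusters, chosen uniformly. Suppose the target has color $a$ there.

- With probability $1-p$, she is positive, with type $0$ and radius $K+\frac12$.
- With probability $p$, she is negative, and her type $u$ is uniform in $a^\perp$. Her radius is zero if $u=0$, and $K+\frac12$ otherwise.

A negative agent reaches exactly the colors $b$ with $\langle b,u\rangle=1$, so the distribution is realizable.

**A good output must identify the colors.** Within this cluster, any classifier other than $\{z_a\}$ has conditional loss at least $p/2$. Accepting the base point costs $p$, and accepting nothing costs $1-p$. Accepting $z_b$ with $b\ne a$ costs at least $p/2$, since $\langle b,u\rangle$ is then a uniform bit.

**Information gain from different choices of $f_t$.** Fix one cluster. In the reference run, draw the types of its negative agents uniformly from all of $\mathbb F_2^\ell$, and leave everything else unchanged. This run is independent of $a$.

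If $f$ contains the base point, the two feedback laws coincide. Otherwise, list the accepted colors in increasing order and delete each one that lies in the span of its predecessors. No negative agent moves to a deleted color. Call the remaining independent vectors $b_1,\dots,b_r$, where $r\le\ell$. A negative agent moves to the first $b_i$ with $\langle b_i,u\rangle=1$, if there is one.

If $a$ lies outside the span of $b_1,\dots,b_r$, these inner products are independent uniform bits under both laws. Otherwise, let $i$ be least with $a\in\operatorname{span}(b_1,\dots,b_i)$. The first $i-1$ inner products are still independent and uniform. So the feedback laws of a negative agent are within total variation distance $2^{-(i-1)}$. Exactly $2^{i-1}$ colors have this value of $i$, so the distance averaged over $a$ is at most $\ell/K$.

**Sample size analysis.** A round brings a negative agent to this cluster with probability $p/C$. By (5), the two runs differ with probability at most $Tp\ell/(CK)$. This is at most $1/6$ when $T\le CK/(6p\ell)$.

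The reference output restricts to $\{z_a\}$ with probability at most $1/K\le1/3$. The true output therefore does so with probability at most $1/2$. This holds in every cluster, so the expected loss is at least $p/4>\varepsilon$, and some fixed target attains this average. Hence
$$\mathrm{SC}_{x,\Delta}(k,n,\varepsilon)>\frac{CK}{30\,\ell\,\varepsilon}=\Omega\Big(\frac{k\log n}{\varepsilon\log^2k}\Big).\qquad∎$$
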